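# Exact Minimal Weight Perturbations in Multiple Layers of Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Evans and Tanner derived the smallest change to one weight matrix that produces a prescribed network output, assuming that the subsequent layers are locally invertible. Here both the single-layer restriction and the invertibility assumption are removed. For ReLU, leaky ReLU and linear networks, the globally minimal simultaneous perturbation of any $k$ layers on $s$ samples is determined in time $3^m n^{O(ks^2)}$ times a polynomial, where $n$ bounds the dimensions and $m$ counts the activations that can switch. Under the Exponential Time Hypothesis, both exponents are optimal up to constant factors for $k\ge2$. For targets in an explicit neighbourhood of the current output, the minimiser over any set of layers is unique and is given by a pseudoinverse formula at the fixed point of a contraction. Formulae for arbitrarily distant targets are obtained for two adjacent layers, with a sharp width threshold in the case of a factorised layer.

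## 1. Introduction

Pruning, quantization and low-rank approximation usually alter many layers of a network at once. How large such an alteration must be before the output changes is therefore a question about several weight matrices jointly.

Evans and Tanner (2026, Thm. 3.1) answer it for one layer. If $Z_{N-1}$ is the input to layer $N$ and the downstream map $h_{N:M}$ is locally invertible, the least perturbation that moves the output from $Y$ to $\tilde Y$ along the inverse branch is

$$\Delta W_N^*=\big(h_{N:M}^{-1}(\tilde Y)-h_{N:M}^{-1}(Y)\big)Z_{N-1}^\dagger. \tag{1}$$

A hidden layer wider than the output has no such inverse, and a chosen right inverse gives only an upper bound. For several layers they prove a Lipschitz lower bound and show that unfreezing more layers cannot increase the minimum, but they do not determine it.

We determine the global minimum for any set of layers of a ReLU, leaky ReLU or linear network, with no rank or invertibility hypothesis (Thm. 3.1). The problem is non-convex even when no activation switches. However, its cost depends on the hidden states only through $2k$ Gram matrices of order $s$, whatever the width. This leads to an exact algorithm, and we prove matching lower bounds on its exponents (Thm. 3.3).

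We then identify cases in which the exponential cost disappears: all layers with a nearby target (Thm. 4.1), and two adjacent layers with any target (Thms. 5.1 and 5.2). The paper is theoretical. Related work and proofs are in the appendices.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector, a matrix or a tuple of matrices, $\|\cdot\|_{\rm op}$ for the spectral norm, and $\dagger$ for the Moore–Penrose pseudoinverse.

**Model 2.1 (Feedforward network).** Let $\theta=(W_l)_{l=1}^M$ with $W_l\in\mathbb R^{d_l\times d_{l-1}}$, and let $X\in\mathbb R^{d_0\times s}$ hold $s$ samples. For continuous elementwise activations $\sigma_l$, put

$$Z_0=X,\qquad A_l=W_lZ_{l-1},\qquad Z_l=\sigma_l(A_l)\ \ (l<M),\qquad Y=h(X;\theta)=A_M.$$

The downstream map $h_{N:M}$ sends $A_N$ to $A_M$. The network is *rectified* if $\sigma_l(t)=\max\{t,\alpha_lt\}$ with $\alpha_l\in[0,1]$. This includes ReLU, leaky ReLU and linear layers.

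Throughout, $\mathcal U\subseteq\{1,\dots,M\}$ is the set of layers that may change, and $k=|\mathcal U|\geq1$. A *perturbation* is a tuple $\Delta\theta=(\Delta W_l)_{l\in\mathcal U}$.

**Definition 2.2 (Injection).** An injection is a tuple $E=(E_l)_{l\in\mathcal U}$ with $E_l\in\mathbb R^{d_l\times s}$. Set $E_l=0$ for $l\notin\mathcal U$, and run the original weights with these signals added:

$$Z_0(E)=X,\qquad A_l(E)=W_lZ_{l-1}(E)+E_l,\qquad Z_l(E)=\sigma_l(A_l(E)).$$

The injection is *admissible* if $\ker Z_{l-1}(E)\subseteq\ker E_l$ for every $l\in\mathcal U$.

**Definition 2.3 (Switching units).** A *unit* of a rectified network is a neuron–sample pair in a hidden layer with $\alpha_l<1$. It is *switching at radius $\rho$* if its pre-activation vanishes under some perturbation of norm at most $\rho$.

## 3. Exact Minimal Weight Perturbation in Multiple Layers

Consider first the scalar network $w_2w_1x$ with $w_1=w_2=x=1$ and a target $y>1$. Formula (1) gives a perturbation of norm $y-1$ in either layer. Moving both weights to $\sqrt y$ needs only $\sqrt2(\sqrt y-1)$. Single-layer minima can therefore overstate robustness by an unbounded factor.

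### 3.1 General Problem Set-Up

For a closed target set $\mathcal T\subseteq\mathbb R^{d_M\times s}$, define

$$\rho^*=\min\{\|\Delta\theta\|:\ h(X;\theta+\Delta\theta)\in\mathcal T\}, \tag{2}$$

with $\rho^*=\infty$ if no perturbation is feasible. The problem posed by Evans and Tanner is the case $\mathcal T=\{\tilde Y\}$.

In computational statements all data are rational, $L$ is their total bit length with matrices written densely, and $n=\max\{2,M,s,d_0,\dots,d_M\}$.

**Theorem 3.1 (Perturbation of any set of layers, without invertibility).**

*(i) If $\rho^*<\infty$, the minimisers of (2) are exactly the perturbations*

$$\boxed{\ \Delta W_l^*=E_l^*\,Z_{l-1}(E^*)^\dagger,\qquad l\in\mathcal U,\ } \tag{3}$$

*where $E^*$ minimises*

$$\sum_{l\in\mathcal U}\operatorname{tr}\Big[E_l^\top E_l\,\big(Z_{l-1}(E)^\top Z_{l-1}(E)\big)^\dagger\Big] \tag{4}$$

*over admissible injections with $A_M(E)\in\mathcal T$. The minimum of (4) is $(\rho^*)^2$.*

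*(ii) Let the network be rectified and let $\mathcal T$ be an affine subspace. Given $\tau>0$, let $m$ be the number of switching units at radius $\sqrt\tau$. A deterministic algorithm, which is not told these units, decides whether $(\rho^*)^2\le\tau$ in time*

$$3^m\,n^{O(ks^2)}\operatorname{poly}(L).$$

*If the answer is yes, then for any positive integer $b$ it finds an exactly feasible perturbation, with real algebraic entries, such that $\|\Delta\theta\|^2\le(\rho^*)^2+2^{-b}$. This takes time $3^mn^{O(ks^2)}\operatorname{poly}(L,b)$.*

The proof is in App. A.2. When $\mathcal U=\{N\}$ and $\mathcal T=\{\tilde Y\}$, the output constraint reads $h_{N:M}(A_N+E_N)=\tilde Y$. An inverse branch leaves one choice of $E_N$, and (3) becomes (1).

Part (i) is an elementary change of variables, and part (ii) solves the problem that results. Neither the widths nor the number of frozen layers enters the exponent of $n$.

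### 3.2 Low-Rank Structure and Exact Compression Thresholds

By (3), every block of a minimal perturbation has rank at most $s$. For one input, the most efficient attack is thus a perturbation of rank at most one in each layer. Thm. 3.1 also replaces the sufficient margin–Lipschitz condition of Evans and Tanner (2026, Thm. 4.1), in the Euclidean norm, by a necessary and sufficient one.

**Corollary 3.2 (Exact robustness radius).** *Let a rectified network assign a single input to class $t$ with positive margin. Let $\rho_{\rm flip}$ be the least value of (2) over the hyperplanes $\mathcal T=\{y:y_p=y_t\}$, $p\ne t$. The margin remains positive under all perturbations of norm at most $\sqrt\tau$ if and only if $\sqrt\tau<\rho_{\rm flip}$. This can be decided in time $3^mn^{O(k)}\operatorname{poly}(L)$.*

Hence $\rho_{\rm flip}$ is the best threshold against compression-activated behaviour that can be stated in terms of the norm of the compression error alone.

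### 3.3 Optimality of the Running Time

The Exponential Time Hypothesis (ETH) asserts that, for some $\epsilon>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{\epsilon v})$.

**Theorem 3.3 (Matching lower bounds).** *Consider the problem of deciding whether $(\rho^*)^2\le\tau$ for $\mathcal T=\{\tilde Y\}$.*

*(a) It is NP-hard when $M=k=2$, $s=1$, $\alpha_1=1/2$ and $W_2$ is square and invertible. Under ETH, this case has no algorithm with running time $2^{o(m)}\operatorname{poly}(L)$.*

*(b) Under ETH there is a constant $\delta>0$ with the following property. For no fixed $k\ge2$ and $s\ge2$ with $ks\ge40$ can the problem be solved in time $O(L^{\delta ks^2})$, even for ReLU networks of depth $2k+1$ with $m=0$. The same holds for $s=1$ with linear networks.*

*(c) With $m=0$, the problem is NP-hard for ReLU networks with $k=2$, for ReLU networks with $s=2$, and for linear networks with $s=1$.*

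The proof is in App. B. In (a) both downstream maps are globally invertible, so (1) applies to each layer separately. The hypothesis that makes one layer easy therefore does not make two layers easy. Since $n\le L$, part (b) rules out replacing $n^{O(ks^2)}$ by $n^{o(ks^2)}$.

## 4. An All-Layer Formula for Nearby Targets

Formula (1) is stated for targets near the current output. We now give its counterpart for any number of layers, in an explicit neighbourhood.

Let the network be rectified, with no unit having zero pre-activation at $\theta$. Assume that $Z_{l-1}$ has rank $s$ for every $l\in\mathcal U$ except possibly the first.

For a direction $U=(U_l)_{l\in\mathcal U}$ in weight space, let $\dot A_l[U]$ and $\dot Z_l[U]$ be the directional derivatives at $\theta$, and write $JU=\dot A_M[U]$. Choose $\kappa\geq0$ such that, for all $U$,

$$|\dot A_l[U]_{ij}|\le\kappa\|U\|\,|(A_l)_{ij}|\ \text{ at every unit},\qquad \|\dot Z_{l-1}[U]Z_{l-1}^\dagger\|\le\kappa\|U\|\ \text{ for }l\in\mathcal U. \tag{5}$$

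The least such $\kappa$ is a maximum of operator norms computed at $\theta$. Define

$$\boxed{\ \Psi(U)_l=U_lZ_{l-1}\big(Z_{l-1}+\dot Z_{l-1}[U]\big)^\dagger,\ }\qquad f(U)=\|\Psi(U)\|^2.$$

**Theorem 4.1 (Unique minimiser for a nearby target).** *Let $\mathcal T=\{\tilde Y\}$ with $\tilde Y-Y$ in the range of $J$. Put $U^0=J^\dagger(\tilde Y-Y)$ and $\rho_0=\|U^0\|$, and suppose $\varepsilon:=\kappa\rho_0\le1/25$. Then the iteration*

$$U^{t+1}=U^t-\tfrac12(I-J^\dagger J)\nabla f(U^t)$$

*has a limit $U^*$, with $\|U^t-U^*\|\le(9\varepsilon)^t\rho_0/2$, and $\Psi(U^*)$ is the unique global minimiser of (2). Every $\Psi(U^t)$ realises $\tilde Y$ exactly. Moreover,*

$$\frac{\rho_0}{1+\varepsilon}\le\rho^*\le\frac{\rho_0}{1-\varepsilon},\qquad \|\Psi(U^0)\|^2\le(\rho^*)^2+25\varepsilon^2\rho_0^2.$$

The proof is in App. C.1. Each step uses a number of arithmetic operations polynomial in all the dimensions, including $k$ and $s$. For $k=1$ no iteration is needed, since $U^*=U^0$.

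If $s=1$ and all $\alpha_l<1$, the first condition in (5) implies the second. Then $1/\kappa$ can be taken to be the linearised distance to the nearest activation boundary. This distance may be small, so the next section treats targets at any distance.

## 5. Two Adjacent Layers Special Case

Let $\mathcal U=\{N,N+1\}$ and $\mathcal T=\{\tilde Y\}$. Suppose that $\tilde Y$ has a unique preimage $\tilde T$ under $h_{N+1:M}$, as it always does when $N+1=M$. The map $h_{N:M}$ need not be invertible. Write $B=W_{N+1}$ and $c=d_{N+1}$.

### 5.1 Factorised Layers

Suppose $\sigma_N$ is the identity, as it is when one layer is stored as a product of two factors. Let the $r\ge1$ columns of $Q$ be an orthonormal basis of the column space of $Z_{N-1}$. Assume that the rows of $\tilde T$ lie in the row space of $Z_{N-1}$, which is necessary for feasibility.

Put $A=W_NQ$ and $T=\tilde TZ_{N-1}^\dagger Q$. For $\Lambda\in\mathbb R^{c\times r}$ with $\|\Lambda\|_{\rm op}<1$, define

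$$A_\Lambda=(A+B^\top\Lambda)(I-\Lambda^\top\Lambda)^{-1},\qquad g(\Lambda)=2\langle\Lambda,T\rangle+\|A\|^2-\langle A+B^\top\Lambda,A_\Lambda\rangle.$$

**Theorem 5.1 (Factorised layer, any batch and target).** *The function $g$ is concave, and the following hold.*

*(i) Suppose $Av+B^\top u\ne0$ for all unit vectors $u,v$. Then $g$ has a maximiser $\Lambda$, we have $(\rho^*)^2=g(\Lambda)$, and the unique minimiser of (2) is*

$$\boxed{\ \Delta W_N^*=(A_\Lambda-A)Q^\top,\qquad\Delta W_{N+1}^*=\Lambda A_\Lambda^\top.\ }$$

*(ii) If $d_N\ge r+c-1$, the hypothesis of (i) holds for almost every $(A,B)$, and $(\rho^*)^2=\sup g$ for every $(A,B,T)$.*

*(iii) If $d_N\le r+c-2$, there are instances with $1\le\rho^*<\infty$ and $\sup g$ arbitrarily close to zero.*

### 5.2 Rectified Layers with One Input

Now let $s=1$ and $\sigma:=\sigma_N=\max\{t,\alpha t\}$ with $\alpha\in[0,1]$. Any number of units may switch. Put $z=Z_{N-1}\ne0$, $\nu=\|z\|^2$ and $a=W_Nz$, and let $b_i$ be the columns of $B$.

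For $\lambda\in\mathbb R^c$ with $\nu\|\lambda\|^2<1$, each neuron has two candidate pre-activations,

$$a_i^+=\frac{\max\{a_i+\nu b_i^\top\lambda,0\}}{1-\nu\|\lambda\|^2},\qquad a_i^-=\frac{\min\{a_i+\alpha\nu b_i^\top\lambda,0\}}{1-\alpha^2\nu\|\lambda\|^2}.$$

Their scores are $\varphi_i^+=(1-\nu\|\lambda\|^2)(a_i^+)^2$ and $\varphi_i^-=(1-\alpha^2\nu\|\lambda\|^2)(a_i^-)^2$. Their outputs are $o_i^\pm=\sigma(a_i^\pm)\big(b_i+\sigma(a_i^\pm)\lambda\big)$. Set

$$g(\lambda)=2\lambda^\top\tilde T+\nu^{-1}\sum_i\big(a_i^2-\max\{\varphi_i^+,\varphi_i^-\}\big).$$

**Theorem 5.2 (Thresholding formula).** *Suppose that for every unit vector $u$, some $i$ satisfies $a_i+\sqrt\nu\,b_i^\top u>0$. Then $g$ is concave and has a maximiser $\lambda$. At this maximiser, let $\beta$ be the largest value of $\|o_i^+-o_i^-\|$ over neurons with $\varphi_i^+=\varphi_i^-$, or zero if there are none.*

*There is a choice $\tilde a_i\in\{a_i^+,a_i^-\}$ of highest-scoring candidates such that, provided $\sigma(\tilde a)\ne0$, the perturbation*

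$$\Delta W_N=(\tilde a-a)z^\dagger,\qquad\Delta W_{N+1}=\big(\tilde T-B\sigma(\tilde a)\big)\sigma(\tilde a)^\dagger$$

*is feasible and satisfies*

$$g(\lambda)\le(\rho^*)^2\le\|\Delta\theta\|^2\le g(\lambda)+\frac{c\,\beta^2}{4\|\sigma(\tilde a)\|^2}.$$

*In particular, it is a global minimiser when no scores tie.*

Both theorems are proved in App. C.

## 6. Conclusion

The minimal simultaneous perturbation of several layers of a rectified network can be determined without invertibility. Under ETH, the exponents in the cost of doing so are of order $m$ and $ks^2$ once two or more layers move. For nearby targets, and for wide factorised layers, the problem reduces to a contraction or to a concave maximisation. We leave open an efficient global method for smooth activations, for which only Thm. 3.1(i) applies in general, and the dependence on $s$ for purely linear networks.

## A. Theoretical Results: Additional Details

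### A.1 Related Work

The closest result to Thm. 3.1 is formula (1). Weng et al. (2020) and Tsai et al. (2021) give sufficient conditions for robustness to weight perturbations. In network repair, Goldberger et al. (2020) find minimal single-layer changes with a verifier, and Sotoudeh and Thakur (2021) find minimal repairs in a decoupled architecture. Refaeli and Katz (2021) combine single-layer repairs to search for a small multi-layer change.

For one sample, the variables in Thm. 3.1(i) are, after normalisation, those of the all-layer margin of Wei and Ma (2019), who use them for generalisation bounds. Part (ii) relies on the sampling theorem of Grigoriev and Pasechnik (2005), which builds on Barvinok (1993). Handling linear inequalities by enumerating faces is also a known device; see Bienstock and Michalka (2014). Our contribution to (ii) is the reduction of (2) to $O(ks^2)$ quadratic functions, including at rank-deficient hidden states.

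Wurm (2026) proves $\exists\mathbb R$-completeness for verification with parameters confined to boxes, using parameters shared between edges. Thm. 3.3 concerns unshared dense layers in a Euclidean ball, and it identifies the exponents. Its Gram equations are related to linearly constrained optimisation on the Stiefel manifold, shown to be NP-hard by Lai, Lim and Tang (2025).

The vector $U^0$ in Thm. 4.1 is the usual tangent-kernel step (Jacot et al., 2018). Evans and Tanner use this linearisation as an uncertified estimate. Thm. 4.1 turns it into an exactly feasible perturbation and then into the global minimiser.

The case $r=c=1$ of Thm. 5.1 is known from Elser (2019) and Bauschke, Lal and Wang (2021), and Elser (2016) gives an iterative scheme for matrices. The example in Thm. 5.1(iii) is a failure of local openness of matrix multiplication, a property studied by Nouiehed and Razaviyayn (2018). The rounding in Thm. 5.2 follows the Shapley–Folkman method of Aubin and Ekeland (1976), which Zhang et al. (2018) applied to network training.

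### A.2 Proof of Theorem 3.1 and Corollary 3.2

**Lemma A.1.** *Let $Z$ and $E$ have $s$ columns. The equation $\Delta Z=E$ in the unknown $\Delta$ is solvable if and only if $\ker Z\subseteq\ker E$. Its unique solution of least norm is then $EZ^\dagger$, with squared norm $\operatorname{tr}[E^\top E(Z^\top Z)^\dagger]$. The same feasibility condition and the same minimum apply when $\|C\|^2$ is minimised over $R,C\in\mathbb R^{s\times s}$ satisfying*

$$R^\top R=Z^\top Z,\qquad(CR)^\top(CR)=E^\top E. \tag{6}$$

*Proof.* The first assertions are standard least squares, together with $Z^\dagger(Z^\dagger)^\top=(Z^\top Z)^\dagger$. The condition and the minimum depend only on $Z^\top Z$ and $E^\top E$. They are therefore the same for every equation $CR=F$ in which the square matrices $R,F$ have these Gram matrices. ∎

*Proof of (i).* Given a perturbation with hidden states $\tilde Z_l$, put $E_l=\Delta W_l\tilde Z_{l-1}$. Induction on $l$ shows that $E$ produces the same pre-activations, so $E$ is admissible. By Lemma A.1, (4) is at most $\|\Delta\theta\|^2$, with equality exactly when $\Delta W_l=E_lZ_{l-1}(E)^\dagger$ for all $l\in\mathcal U$.

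Conversely, if $E$ is admissible, this choice of $\Delta W_l$ satisfies $\Delta W_lZ_{l-1}(E)=E_l$. It therefore reproduces every $A_l(E)$, and its squared norm is (4). A finite minimum in (2) is attained because the feasible set is closed. ∎

This argument also applies when the activation varies from unit to unit. For (ii) we use the following result.

**Theorem A.2 (Grigoriev and Pasechnik, 2005, Thm. 1.2).** *Let $Q_1,\dots,Q_K$ be integer polynomials of degree at most two in $v$ variables, and let $P$ be an integer polynomial of degree at most $d$ in $K$ variables. A finite set meeting every connected component of $\{x\in\mathbb R^v:P(Q(x))=0\}$ can be computed in $(dv)^{O(K)}$ arithmetic operations. Its points are given by real univariate representations of degree $(dv)^{O(K)}$. Output and intermediate bit sizes are at most $(dv)^{O(K)}$ times the input bit size.*

Signs of affine functions at such points, and linear algebra over their coordinates, can be computed in time polynomial in the size of the representation (Basu et al., 2006).

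*Proof of (ii).* We first solve a subproblem. We are given a layer $\ell$, an affine subspace $\mathcal T'$, and the set $I$ of all switching units in the layers before $\ell$. Discard the layers after $\ell$. Call a perturbation *good* if $\|\Delta\theta\|^2\le\tau$ and its layer-$\ell$ pre-activation lies in $\mathcal T'$. The task is to find a good perturbation if one exists.

The ball is connected, so every unit outside $I$ has constant non-zero sign on it. Replace the activation of each such unit by the corresponding linear map. This changes no pre-activation for perturbations in the ball, and we work with the modified network.

For $\pi\in\{-,0,+\}^I$, give each $u\in I$ the slope $\alpha_l$ if $\pi_u=-$, and the slope $1$ otherwise. The resulting states $A_l^\pi(E)$ and $Z_l^\pi(E)$ are affine in $E$. Let $V_\pi$ be the set of tuples $(E,(R_l,C_l)_{l\in\mathcal U},w)$ such that:

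1. (6) holds for $(Z_{l-1}^\pi(E),E_l,R_l,C_l)$ for every $l\in\mathcal U$;
2. $\sum_l\|C_l\|^2+w^2=\tau$;
3. $A_\ell^\pi(E)\in\mathcal T'$, and every unit with $\pi_u=0$ has zero pre-activation.

Condition 3 is affine, so it says that one quadratic function, a sum of squares, vanishes. Conditions 1 and 2 are equations of degree at most four in $w$ and the entries of $E_l^\top E_l$, $(Z_{l-1}^\pi)^\top Z_{l-1}^\pi$, $R_l$ and $C_l$. Sum the squares of all these equations and clear denominators. Then Thm. A.2 applies with $K\le4ks^2+2$, $d=8$ and $v\le4n^3$. It samples every component of $V_\pi$ in time $n^{O(ks^2)}\operatorname{poly}(L)$.

Call a point of $V_\pi$ *consistent* if its pre-activations on $I$ have the signs $\pi$. Call it *weakly consistent* if each has either the prescribed sign or the value zero. At a weakly consistent point the assigned slopes give the correct activation values. By Lemma A.1 and the proof of (i), formula (3) then yields a good perturbation with the same pre-activations. Conversely, every good perturbation yields a consistent point of $V_\pi$ for its own sign pattern $\pi$.

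Suppose a good perturbation exists, and choose one whose pattern $\pi$ has as many zeros as possible. Every weakly consistent point of $V_\pi$ is then consistent, since otherwise it would give a good perturbation with more zeros. Consistency is an open condition in $V_\pi$, and weak consistency is a closed one. The consistent points therefore form a non-empty union of components, and one of the sample points is consistent. Testing the samples for all $3^{|I|}$ patterns solves the subproblem.

Now proceed through the layers in order. Once the earlier switching units are known, the subproblem decides whether a given unit can have zero pre-activation. At most $n^3$ calls find all switching units. One further call, with $\ell=M$ and $\mathcal T'=\mathcal T$, decides whether $(\rho^*)^2\le\tau$. Decreasing $\tau$ creates no new switching units, so $O(L+b)$ bisection steps give the last assertion. ∎

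*Proof of Corollary 3.2.* A tie with class $t$ makes the margin non-positive. Conversely, if a perturbation makes the margin non-positive, continuity gives a tie somewhere on the segment from zero to that perturbation. Apply Thm. 3.1(ii) to each hyperplane. ∎

## B. Lower Bounds

We reduce from the NP-complete problem PARTITION: given positive integers $w_1,\dots,w_K$, decide whether $w^\top\chi=0$ for some $\chi\in\{\pm1\}^K$. Put $\omega=\sum_iw_i$, and let $L_0$ be the input length.

The standard reduction from 3-SAT produces a number of integers linear in the number of variables and clauses. By the sparsification lemma (Impagliazzo et al., 2001), ETH therefore gives a constant $\delta_0>0$ such that PARTITION has no algorithm with running time $2^{\delta_0K}\operatorname{poly}(L_0)$.

### B.1 Proof of Theorem 3.3(a)

Put $\eta=1/(20\omega)$, $\beta=\eta^2/(12K)$ and $G=4K/\beta$. Take $X=1$ and $W_1=-\mathbf 1\in\mathbb R^{2K}$. Write the hidden activation as $z=(u,u')\in\mathbb R^K\times\mathbb R^K$, and define

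$$W_2z=\big(G(u+u'),\ Gw^\top u,\ \eta u_1,\dots,\eta u_{K-1}\big).$$

This square matrix is invertible because $w_K\ne0$. Take $\tilde Y=0$ and $\tau=9K/5+\eta^2\le2K$. When $u'=-u$, the first-layer cost is

$$\|\Delta W_1\|^2=\sum_i\big[(1+|u_i|)^2+(1-2|u_i|)^2\big]=\frac{9K}5+5\sum_i\Big(|u_i|-\frac15\Big)^2. \tag{7}$$

If $w^\top\chi=0$, choose $u=-u'=\chi/5$ and $\Delta W_2=-W_2zz^\dagger$. The output is zero and $\|\Delta W_2\|\le\eta$, so $(\rho^*)^2\le\tau$.

Conversely, take a feasible perturbation of squared norm at most $\tau$. Then $\|z\|\le2\sqrt{2K}$ and $\|W_2z\|=\|\Delta W_2z\|\le4K$. Hence $\|u+u'\|\le\beta$ and $|w^\top u|\le\beta$.

The inverse activation is 2-Lipschitz. Replacing $u'$ by $-u$ thus raises the first-layer cost by at most $4\beta\sqrt{2K}+4\beta^2\le\eta^2$. By (7), there are signs $\chi_i$ with $|u_i-\chi_i/5|\le\eta$. The integer $w^\top\chi$ has modulus at most $5(\beta+\eta\omega)<1$, so it is zero. Since $m\le2K$, both claims follow. ∎

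### B.2 Proof of Theorem 3.3(b) and (c)

We encode PARTITION in $k-1$ Gram matrices, and then build a network whose perturbation budget forces these matrices. In this proof $O(\cdot)$ hides factors polynomial in $k$ and $s$ only. Put $\eta=(ks\omega)^{-C}$ for a sufficiently large absolute integer $C$.

**Step 1: Gram equations.** Let $p=\max\{1,s-1\}$, and call samples $1,\dots,p$ *active*. If $s\ge2$, sample $s$ is a *reference*.

For $p\ge2$, a *slot* is a pair $(r,\{i,j\})$, where $1\le r<k$ and the endpoints $i,j$ are distinct active samples. For $p=1$, the slots are the pairs $(r,\{1\})$.

Call the first $p'=\max\{1,\lfloor p/2\rfloor\}$ samples *owners*. Each owner is an endpoint of $(k-1)\lceil p/2\rceil$ slots that have no other owner as an endpoint. Divide these into sets of five, ignoring any remainder. For $ks\ge40$, the total number of sets is

$$q=p'\left\lfloor\frac{(k-1)\lceil p/2\rceil}5\right\rfloor\ge\frac s6\cdot\frac{ks}{80}=\frac{ks^2}{480}.$$

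Split the integers $w_i$ into $q$ possibly empty groups of size at most $\lceil K/q\rceil$, one for each set of five slots. Let $S_g$ be a diagonal matrix of order $2^{\lceil K/q\rceil}$ that lists the signed sums of group $g$, divided by $\omega$, with repetitions if needed. Its entries lie in $[-1,1]$.

The unknowns are matrices $V_1,\dots,V_{k-1}$ with $s$ columns. The matrix $V_r$ has one block of $2^{\lceil K/q\rceil}+1$ rows for each slot with first entry $r$. Let $\xi_j$ stack the $j$th columns of all the $V_r$. Define a non-empty affine subspace $\mathcal A_j$ by the following conditions on $\xi_j$.

1. The block of every slot that does not have $j$ as an endpoint is zero. In particular, the reference sample has $\mathcal A_s=\{0\}$.
2. If $j$ owns group $g$, its five blocks for that group have the following form, padded with zeros, for some vector $x$ and scalars $t_g,a,b$:
$$x,\qquad(S_gx,a),\qquad(t_g,a),\qquad\big(\tfrac12(S_g+I)x,b\big),\qquad\big(\tfrac12(t_g+1),b\big). \tag{8}$$
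3. If $j$ is an owner, then $f_j^+-f_j^-$ is the sum of $t_g$ over its groups. Here $f_j^\pm$ is the first entry of its block at the slot $(1,\{j,j\pm1\})$, except that $f_1^-=f_{p'}^+=0$.

Let $T=(p-2)I_p+\mathbf 1\mathbf 1^\top$ if $p\ge2$, and $T=1$ if $p=1$. If there is a reference sample, append a zero row and column.

*Claim 1. If a partition exists, there are $\xi_j\in\mathcal A_j$ with $V_r^\top V_r=T$ for all $r$.*

Let $t_g$ be the normalised signed sum of group $g$ in the partition, and let $x$ be a corresponding unit eigenvector of $S_g$. Choose $a,b$ so that all five vectors in (8) have norm one. On the slots in condition 3, use unit vectors whose first entries are the partial sums of the $t_g$; these sums lie in $[-1,1]$. Use any unit vector on the remaining slots. Giving both endpoints of each slot the same vector yields the Gram matrix $T$.

*Claim 2. If $\xi_j\in\mathcal A_j$ and $V_r^\top V_r=T+O(\eta^{1/2})$ for all $r$, then a partition exists.*

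For $p\ge2$, let $y,y'$ denote the blocks at the two endpoints of a slot. The corresponding off-diagonal Gram entry is $\langle y,y'\rangle=1+O(\eta^{1/2})$. Summing over the slots of $V_r$ gives

$$\sum\|y-y'\|^2=\operatorname{tr}(V_r^\top V_r)-2\sum\langle y,y'\rangle=O(\eta^{1/2}).$$

Thus $\|y-y'\|=O(\eta^{1/4})$, and both blocks have squared norm $1+O(\eta^{1/4})$. For $p=1$ the norm estimate is immediate.

Apply this to (8), with $t=t_g$. We obtain $|t|\le2$ and, up to errors $O(\eta^{1/4})$,

$$\|x\|^2=1,\qquad\|S_gx\|^2=t^2,\qquad\|(S_g+I)x\|^2=(t+1)^2.$$

Consequently,

$$\|(S_g-tI)x\|^2=(1+t)\|S_gx\|^2-t\|(S_g+I)x\|^2+t(1+t)\|x\|^2=O(\eta^{1/4}).$$

Each $t_g$ is therefore within $O(\eta^{1/8})$ of a diagonal entry of $S_g$. Condition 3 gives $\sum_gt_g=\sum_{j<p'}(f_j^+-f_{j+1}^-)=O(\eta^{1/4})$. Hence some $\chi\in\{\pm1\}^K$ satisfies $|w^\top\chi|/\omega=O(\eta^{1/8})$. For large $C$ this is less than $1/\omega$, so $w^\top\chi=0$.

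**Step 2: the network.** Take $X=I_s$, $M=2k+1$, $\mathcal U=\{1,3,\dots,2k-1\}$ and $\tau=2(k-1)\operatorname{tr}T$. For now, allow only one designated rectangular block of each perturbed matrix to change.

Each hidden layer contains $s$ neurons with value $\mathbf 1+e_j$ on sample $j$. These $s$ vectors are linearly independent, so fixed weights can supply any sample-dependent bias. Let $\Omega v=\frac12(v,v,-v,-v)$, which is an isometry with $\mathbf 1^\top\Omega=0$. Let $\psi_j(\xi)$ be $\xi$ minus its orthogonal projection onto $\mathcal A_j$; this is a rational affine map. With offsets $H,H'$ chosen below, the layers act on sample $j$ as follows.

- Layer 1 holds $H\mathbf 1+\xi_j$. Its designated block is the matrix $[\xi_1,\dots,\xi_s]$, which is zero before perturbation.
- For $1\le r<k$, layer $2r$ copies the preceding layer and appends *probe* neurons with value $H\mathbf 1+\Omega V_re_j$.
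- Layer $2r+1$ copies the preceding layer and appends $s$ neurons with value $H'\mathbf 1+B_r(H\mathbf 1+\Omega V_re_j)$. Here $B_r$ is the designated block, joining the newest probes to these neurons.
- Layer $2k$ copies the preceding layer. For each $i\le s$ it appends neurons with pre-activation $\psi_i(\xi_j)+H'\mathbf 1$ if $i=j$, and $\psi_i(\xi_j)-H'\mathbf 1$ otherwise.
- The output layer sums these last blocks over $i$ and removes the offsets $H'$. It returns $\psi_j(\xi_j)$ and the vectors $B_r(H\mathbf 1+\Omega V_re_j)$ for $1\le r<k$.

The targets for these outputs are $0$ and $Te_j$ respectively.

For ReLU, put $H=\tau+1$. Choose $H'$, of polynomial bit length, so large that every hidden pre-activation has its intended sign and modulus at least one whenever the designated blocks have total norm at most $\sqrt\tau$. For the linear network with $s=1$, put $H=H'=0$.

If a partition exists, take the $V_r$ of Claim 1 and $B_r=(\Omega V_r)^\top$. Since $B_r\mathbf 1=0$, the target is attained exactly. The cost is $\sum_r(\|V_r\|^2+\|B_r\|^2)=\tau$.

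Conversely, suppose that designated blocks of cost at most $\tau$ attain the target to within $\eta$. Project each $\xi_j$ onto $\mathcal A_j$. This changes the cost and the output expressions by $O(\eta)$. The reference sample now gives $HB_r\mathbf 1=O(\eta)$, which is trivial when $s=1$. Hence $B_r\Omega V_r=T+O(\eta)$, and

$$\sum_r\|\Omega V_r-B_r^\top\|^2=\sum_r\big(\|V_r\|^2+\|B_r\|^2-2\operatorname{tr}(B_r\Omega V_r)\big)=O(\eta).$$

It follows that $V_r^\top V_r=(\Omega V_r-B_r^\top)^\top\Omega V_r+B_r\Omega V_r=T+O(\eta^{1/2})$. By Claim 2, a partition exists.

**Step 3: allowing every entry to change.** For $G\geq1$, define positive diagonal matrices $\Gamma_l$ as follows.

- For $l\in\mathcal U$, the entry is $1$ on the designated rows and $G$ elsewhere.
- For $l=2r$ with $1\le r<k$, the entry is $1$ on the newest probes and $1/G$ elsewhere.
- The matrices $\Gamma_0$, $\Gamma_{2k}$ and $\Gamma_{2k+1}$ are identities.

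The final instance has weights $\Gamma_lW_l\Gamma_{l-1}^{-1}$. By positive homogeneity, perturbing these by $\Delta W_l$ is equivalent to perturbing the network of Step 2 by $\Gamma_l^{-1}\Delta W_l\Gamma_{l-1}$. This preserves the designated entries and shrinks all others by a factor of at least $G$.

On the ball of radius $\sqrt\tau$, the pre-activations of Step 2 are Lipschitz in the weights, with constant at most $M\|X\|(1+\sqrt\tau+\max_l\|W_l\|)^M$. We can therefore choose $G$, of polynomial bit length, so that the undesignated entries change every pre-activation, including the output, by at most $\eta<1$.

No unit then switches, so $m=0$. By Step 2, $(\rho^*)^2\le\tau$ if and only if a partition exists.

**Step 4: size.** The construction time and the output length are at most $(2^{\lceil K/q\rceil}L_0ks)^{C_1}$ for an absolute constant $C_1$. For fixed $k$ and $s$, an $O(L^{\delta ks^2})$ algorithm would therefore decide the constructed instance in time $2^{480C_1\delta K}\operatorname{poly}(L_0)$. The construction itself takes time $2^{480C_1K/(ks^2)}\operatorname{poly}(L_0)$.

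Put $\delta=\delta_0/(480C_1)$. If $\delta ks^2\ge1$, both times are at most $2^{\delta_0K}\operatorname{poly}(L_0)$, which contradicts ETH. If $\delta ks^2<1$, the algorithm runs in sublinear time and cannot read the whole of a long threshold $\tau$, as an exact comparison with $(\rho^*)^2$ may require. This proves (b).

For (c), fix $k$ or $s$ as stated, and take the other polynomial in $K$ and large enough that $q\ge K$. The reduction then runs in polynomial time. ∎

## C. Proofs of the Explicit Formulae

### C.1 Proof of Theorem 4.1

Let $\mathcal V$ be the subspace on which $U_l=U_lZ_{l-1}Z_{l-1}^\dagger$ for all $l\in\mathcal U$. Both $J$ and $f$ depend only on the orthogonal projection of $U$ onto $\mathcal V$. Hence $U^0$, the gradient $\nabla f$ and all the iterates lie in $\mathcal V$.

*Feasibility.* Suppose $\kappa\|U\|<1$, and put $E_l=U_lZ_{l-1}$. Since $\dot A_l=W_l\dot Z_{l-1}+E_l$, induction and the first bound in (5) show that $A_l(E)=A_l+\dot A_l[U]$, with no change of sign at any unit.

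At the first perturbed layer the input does not move. At each later perturbed layer the input is $(I+\dot Z_{l-1}Z_{l-1}^\dagger)Z_{l-1}$, which has rank $s$ by (5). Thus $E$ is admissible, and

$$h(X;\theta+\Psi(U))=Y+JU. \tag{9}$$

*Curvature.* Let $U\in\mathcal V$ with $x=\kappa\|U\|\le1/20$. The first perturbed layer contributes $\|U_l\|^2$ to $f$. For each later one, put

$$R=(Z_{l-1}^\top Z_{l-1})^{1/2},\quad u=U_lZ_{l-1}R^{-1},\quad\zeta=(Z_{l-1}+\dot Z_{l-1}[U])R^{-1},\quad F=(\zeta^\top\zeta)^{-1}.$$

Its contribution is $\operatorname{tr}(uFu^\top)$, and $\|u\|=\|U_l\|$. By (5), the singular values of $\zeta$ lie in $[1-x,1+x]$. In particular, (9) gives $\rho^*\le\|\Psi(U^0)\|\le\rho_0/(1-\varepsilon)$.

Let primes denote derivatives along a unit direction in $\mathcal V$, so that $\|\zeta'\|\le\kappa$. Differentiating the inverse gives

$$\|F-I\|_{\rm op}\le(1-x)^{-2}-1\le2.2x,\qquad\|F'\|_{\rm op}\le\frac{2\kappa(1+x)}{(1-x)^4}\le2.6\kappa,$$

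$$\|F''\|_{\rm op}\le\frac{8\kappa^2(1+x)^2}{(1-x)^6}+\frac{2\kappa^2}{(1-x)^4}\le15\kappa^2.$$

The second derivative of the contribution is $2\operatorname{tr}(u'Fu'^\top)+4\operatorname{tr}(u'F'u^\top)+\operatorname{tr}(uF''u^\top)$. Summing over layers and applying Cauchy–Schwarz, we obtain on $\mathcal V$

$$\|\tfrac12\nabla^2f(U)-I\|_{\rm op}\le2.2x+5.2x+7.5x^2\le8x. \tag{10}$$

*Contraction.* Let $\mathcal C$ consist of the $U\in\mathcal V$ with $JU=\tilde Y-Y$ and $\|U-U^0\|\le\rho_0/2$. Since $U^0\perp\ker J$, the last condition is equivalent to $\|U\|\le\sqrt5\rho_0/2$. Thus (10) applies on $\mathcal C$, with $8x\le9\varepsilon$.

Put $\Pi=I-J^\dagger J$ and $\Phi(U)=U-\frac12\Pi\nabla f(U)$. Differences of points of $\mathcal C$ are fixed by $\Pi$, so $\Phi$ is $9\varepsilon$-Lipschitz on $\mathcal C$. Integrate (10) from $0$ to $U^0$, using $\nabla f(0)=0$ and $\Pi U^0=0$. This gives $\|\Pi\nabla f(U^0)\|\le8\varepsilon\rho_0$. Since $4\varepsilon+9\varepsilon/2\le1/2$, the map $\Phi$ sends $\mathcal C$ into itself.

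The iterates therefore converge at the stated rate to a fixed point $U^*$, and they give feasible perturbations by (9). The function $f$ is $2(1-9\varepsilon)$-strongly convex on $\mathcal C$, and $\Pi\nabla f(U^*)=0$. Hence $U^*$ is its unique minimiser there, and

$$f(U^0)-f(U^*)\le\frac{(8\varepsilon\rho_0)^2}{4(1-9\varepsilon)}\le25\varepsilon^2\rho_0^2.$$

*Global optimality.* Let $\Delta\theta$ be any minimiser of (2), with hidden states $\tilde Z_l$. Put $U_l=\Delta W_l\tilde Z_{l-1}Z_{l-1}^\dagger$. Then $U\in\mathcal V$, and $U_lZ_{l-1}=\Delta W_l\tilde Z_{l-1}$ is the associated injection. Let $t_l$ be the norm of the blocks of $U$ with index at most $l$. The derivatives up to layer $l$ depend only on these blocks.

Suppose inductively that $\tilde Z_j=Z_j+\dot Z_j[U]$ for all $j<l$. By (5), $\|U_j\|\le\|\Delta W_j\|(1+\kappa t_l)$ for every perturbed layer $j\le l$. Hence $t_l\le\rho^*(1+\kappa t_l)$, and

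$$t_l\le\frac{\rho^*}{1-\kappa\rho^*}\le\frac{\rho_0}{1-2\varepsilon}\le\frac{\sqrt5}2\rho_0.$$

The pre-activation in layer $l$ is $A_l+\dot A_l[U]$. As $\kappa t_l<1$, no unit of that layer changes sign, and the induction continues.

It follows that $U\in\mathcal C$. Thm. 3.1(i) gives $\Delta\theta=\Psi(U)$, so $U=U^*$. Finally, $\|U\|\ge\rho_0$ and $\|U\|\le\rho^*(1+\kappa\|U\|)$ together imply $\rho^*\ge\rho_0/(1+\varepsilon)$. ∎

### C.2 Proof of Theorem 5.1

Only $\Delta W_NQ$ affects the output. Problem (2) is therefore equivalent to minimising $\|\tilde A-A\|^2+\|\tilde B-B\|^2$ subject to $\tilde B\tilde A=T$. Its Lagrangian is

$$\mathcal L_\Lambda=\|\tilde A-A\|^2+\|\tilde B-B\|^2+2\langle\Lambda,T-\tilde B\tilde A\rangle.$$

The quadratic part is at least $(1-\|\Lambda\|_{\rm op})(\|\tilde A\|^2+\|\tilde B\|^2)$. Thus $\mathcal L_\Lambda$ is convex when $\|\Lambda\|_{\rm op}\le1$, and strictly convex when the inequality is strict.

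The stationarity equations are $\tilde A-A=\tilde B^\top\Lambda$ and $\tilde B-B=\Lambda\tilde A^\top$. For $\|\Lambda\|_{\rm op}<1$, they give $\tilde A=A_\Lambda$ and the minimum value $g(\Lambda)$. Hence $g$ is concave, $g\le(\rho^*)^2$, and $\nabla g=2(T-\tilde B\tilde A)$.

*(i)* Let $\Lambda v=\gamma u$ describe a top singular pair, with $u,v$ unit vectors. The term subtracted in $g$ is at least $\|Av+\gamma B^\top u\|^2/(1-\gamma^2)$. By the hypothesis and compactness, this tends to infinity uniformly as $\gamma\to1$. So $g$ has an interior maximiser, at which $\tilde B\tilde A=T$. The unique minimiser of $\mathcal L_\Lambda$ is then feasible, and hence is the unique constrained minimiser.

*(ii)* If $d_N\ge r+c$, the matrix $[A,\,B^\top]$ is injective almost everywhere. If $d_N=r+c-1$, its kernel is almost everywhere spanned by its vector $(v,u)$ of signed maximal minors. The polynomial $\|v\|^2-\|u\|^2$ is not identically zero, because the kernel can be a coordinate axis. In both cases the hypothesis of (i) holds almost everywhere.

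Approximate an arbitrary $(A,B)$ by such pairs. Their minimisers are nearest points of one fixed non-empty set, so they are bounded. Their multipliers are also bounded. A subsequential limit is feasible and is stationary for some $\mathcal L_\Lambda$ with $\|\Lambda\|_{\rm op}\le1$. By convexity, $\mathcal L_\Lambda\ge(\rho^*)^2$ everywhere.

For $0<t<1$ we have $\mathcal L_{t\Lambda}=t\mathcal L_\Lambda+(1-t)\mathcal L_0$, so $g(t\Lambda)\ge t(\rho^*)^2$. Now let $t\to1$.

*(iii)* Write $d_N=i+j$ with $0\le i<r$ and $0\le j<c$. For $\epsilon>0$, take

$$A=[e_1,\dots,e_i,0,\dots,0],\qquad B^\top=[e_{i+1},\dots,e_{i+j},0,\dots,0],\qquad T=\epsilon\,e_ce_r^\top.$$

The target has rank one, so it is attainable. Since $BA=0$, we have $g(\Lambda)\le\mathcal L_\Lambda(A,B)\le2\epsilon$.

A perturbation of norm less than one leaves the first $i$ columns of $\tilde A$ independent, and likewise the first $j$ rows of $\tilde B$. If $\tilde B\tilde A=T$, those columns span the common kernel of those rows. The last column of $\tilde A$ lies in this kernel, so it is a combination of the first $i$ columns. All of these are annihilated by $\tilde B$, which contradicts $Te_r\ne0$. Hence $\rho^*\ge1$. ∎

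### C.3 Proof of Theorem 5.2

By Lemma A.1, moving the pre-activation to $\tilde a$ costs $\|\tilde a-a\|^2/\nu$. Attach the multiplier $2\lambda$ to the output constraint and minimise over $\Delta W_{N+1}$. The Lagrangian becomes

$$\mathcal L_\lambda(\tilde a)=\frac{\|\tilde a-a\|^2}\nu+2\lambda^\top\big(\tilde T-B\sigma(\tilde a)\big)-\|\lambda\|^2\|\sigma(\tilde a)\|^2.$$

This separates over neurons. On the positive and negative half-lines, the $i$th term is minimised at $a_i^\pm$, with value $(a_i^2-\varphi_i^\pm)/\nu$. Thus $g=\min_{\tilde a}\mathcal L_\lambda$ is concave and is at most $(\rho^*)^2$. By the hypothesis and compactness, $\max_i\varphi_i^+\to\infty$ as $\nu\|\lambda\|^2\to1$. Hence $g$ has an interior maximiser.

The scores are convex and continuously differentiable in $\lambda$, with $\nabla\varphi_i^\pm=2\nu o_i^\pm$. The optimality condition therefore reads

$$\tilde T=\sum_i\big(\mu_io_i^++(1-\mu_i)o_i^-\big).$$

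Here $\mu_i=1$ if $\varphi_i^+>\varphi_i^-$, $\mu_i=0$ if $\varphi_i^+<\varphi_i^-$, and $\mu_i\in[0,1]$ at a tie. These are $c$ linear equations on a box, so a vertex solution has at most $c$ fractional coordinates.

Choose $\tilde a_i=a_i^+$ with probability $\mu_i$ and $\tilde a_i=a_i^-$ otherwise, independently for each $i$. The residual

$$e=\tilde T-B\sigma(\tilde a)-\|\sigma(\tilde a)\|^2\lambda$$

equals $\tilde T$ minus the sum of the chosen outputs. It has mean zero, and $\mathbb E\|e\|^2\le c\beta^2/4$. Fix an outcome with $\|e\|^2\le c\beta^2/4$.

When $\sigma(\tilde a)\ne0$, the stated perturbation is feasible. Completing the square gives

$$\|\Delta\theta\|^2=\frac{\|\tilde a-a\|^2}\nu+\frac{\|\tilde T-B\sigma(\tilde a)\|^2}{\|\sigma(\tilde a)\|^2}=\mathcal L_\lambda(\tilde a)+\frac{\|e\|^2}{\|\sigma(\tilde a)\|^2}.$$

Since $\mathcal L_\lambda(\tilde a)=g(\lambda)$, the result follows. ∎
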